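# A Short Proof of the Size Bound for Optimality Certificates of Convex Mixed-Integer Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimality in a convex mixed-integer problem can be certified by half-spaces that contain all better points and together exclude all integer assignments. Halbig et al. showed how to compute such a certificate with at most $2^n$ half-spaces. Here the $n$ integer variables range over a bounded convex set, and the continuous subproblems are solvable and regular. Their bound rests on Doignon's theorem. We give a short proof that invokes no Helly-type theorem: go through the integer points from best to worst, and keep each point that is not yet cut off. With a suitable rule for ties, no two kept points agree modulo 2.

## 1. Introduction

For a continuous convex problem, one point and its Karush–Kuhn–Tucker (KKT) multipliers suffice to prove optimality. With $n$ integer variables, Baes et al. (2016) use up to $2^n$ points, each with its own multipliers. Halbig et al. (2024) generalized this certificate and made it computable. Their main result is that a generation algorithm followed by a reduction algorithm yields a certificate of size at most $2^n$.

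Their size bound comes from the integer Helly theorem of Doignon (1973), Bell (1977) and Scarf (1977). The classical proofs of that theorem end with the remark that two integer points of equal parity have an integer midpoint. We apply this remark to the certificate points themselves. Existence then requires neither an oversized certificate nor a theorem for shrinking it.

The closest earlier proof is that of Basu et al. (2017), from whom we take the idea of always selecting the best remaining point. They break ties using faces of sublevel sets, take subgradients from the relative interior of the subdifferential, and bound the number of steps by a Helly number. This gives a stronger separation property and covers general ground sets, but for $\mathbb Z^n$ it again needs Doignon's theorem. We break ties by Euclidean distance. Then arbitrary multipliers work, and the faces, relative interiors and Helly number all drop out.

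One midpoint lemma gives us a) a direct construction of a small certificate, b) the bound for the reduction algorithm, including its refinement for equality constraints, and c) an algorithm that needs no reduction. For a) and c) we assume that the integer range or the relaxed feasible set is bounded.

Section 2 states the theorem, and Sections 3 to 4.2 prove it. Section 4.3 gives the new algorithm. Section 5 treats the certificate of Baes et al. and discusses the hypotheses. Statement numbers of Halbig et al. refer to their preprint of April 7, 2022.

## 2. Problem Statement

Let $f,g_1,\dots,g_J\colon\mathbb R^{n+d}\to\mathbb R$ be convex. Writing $x=(z,y)$, we study

$$\min\{f(x)\mid g(x)\le 0,\ x\in\mathbb Z^n\times\mathbb R^d\}.\tag{1}$$

Put $\mathcal G=\{x\in\mathbb R^{n+d}\mid g(x)\le0\}$ and $\gamma=\max\{0,g_1,\dots,g_J\}$. The *fiber* $\{\tilde z\}\times\mathbb R^d$ of $\tilde z\in\mathbb Z^n$ is *feasible* if it meets $\mathcal G$. The *subproblem* of a feasible or infeasible fiber is, respectively,

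$$\min\{f(z,y)\mid z=\tilde z,\ g(z,y)\le0\}\qquad\text{or}\qquad\min\{q\mid z=\tilde z,\ g(z,y)\le q,\ q\ge0\}.$$

We fix a *support set* $\mathcal Z$. It consists of the integer points of a convex subset of $\mathbb R^n$ and contains the integer part of an optimal solution. Let $r\le n$ be the dimension of its affine hull.

**Assumption 2.1.**

- (A1) Problem (1) is feasible, and the minimizers of $f$ on $\mathcal G$ form a nonempty bounded set.
- (A2) Each feasible fiber contains a point of $\mathcal G$ at which all nonaffine $g_j$ are negative.
- (A3) The subproblem of each infeasible fiber over $\mathcal Z$ attains its minimum.

If one sublevel set of a closed proper convex function is nonempty and bounded, then all are bounded (Rockafellar 1970, Corollary 8.7.1). By (A1), the sets $\{x\in\mathcal G\mid f(x)\le\alpha\}$ are therefore compact, so (1) and the feasible subproblems are solvable. If $\mathcal G$ is bounded, then so are the sublevel sets of $\gamma$, and (A3) is automatic.

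**Definition 2.2 (Generalized optimality certificate, Halbig et al. 2024).** A *pair* consists of a *suspension point* $\tilde x=(\tilde z,\tilde y)\in\mathbb Z^n\times\mathbb R^d$ and a vector $h\in\mathbb R^n\times\{0\}^d$, which we also regard as an element of $\mathbb R^n$. The pair is *valid* if $h^\top(x-\tilde x)<0$ holds

- for all $x\in\mathcal G$ with $f(x)<f(\tilde x)$, in case $\tilde x\in\mathcal G$;
- for all $x\in\mathcal G$, in case $\tilde x\notin\mathcal G$.

It *cuts off* $w\in\mathbb Z^n$ if $h^\top(w-\tilde z)\ge0$. A *certificate* is a finite family of valid pairs that together cut off all of $\mathcal Z$.

In these terms, the algorithms of Halbig et al. read as follows.

**Algorithm 1 (Generation).** Begin with no pairs. While some $z\in\mathcal Z$ is not cut off, solve its subproblem and add $(x_z,h_z)$. Here $x_z$ is an optimal point and $-h_z$ is the multiplier vector of the constraint that fixes the integer variables.

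**Algorithm 2 (Reduction).** Examine the pairs of a certificate in turn. Delete the current pair unless it is the only remaining pair that cuts off some point of $\mathcal Z$.

**Theorem 2.3.** *Let Assumption 2.1 hold.*

- *(a) Every certificate has a feasible suspension point, and a best such point is optimal for (1).*
- *(b) If $\mathcal Z$ is finite or $\mathcal G$ is bounded, there is a certificate with at most $2^r$ pairs.*
- *(c) If $\mathcal Z$ is finite, Algorithm 1 returns a certificate within $|\mathcal Z|$ iterations.*
- *(d) Algorithm 2 turns every certificate into one with at most $2^r$ pairs.*

These parts correspond to Theorem 3.6 and Corollaries 3.10, 4.1 and 4.4 of Halbig et al. Their Theorem 5.4 is included, since $r\le n-\tilde n$ when $\mathcal Z$ satisfies $\tilde n$ independent linear equations.

The hypotheses are those on which their proofs rely. Their Algorithm 1 uses (A3) in Line 6, their Section 4.1 takes the support set to be convex, and their termination proof takes it to be finite. Their Assumption 3.3 literally asks only for finitely many *feasible* fibers. Example 5.2 shows that (b) and (c) are false under that weaker reading.

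## 3. Constructing a Small Certificate

### 3.1. Normal vectors

Call a pair $(\tilde x,h)$ a *KKT pair* if

$$h=u_0s_0+\sum_{j:\,g_j(\tilde x)=\gamma(\tilde x)}u_js_j,\qquad s_0\in\partial f(\tilde x),\quad s_j\in\partial g_j(\tilde x),\quad u\ge0,\tag{2}$$

where $u_0=1$ if $\tilde x\in\mathcal G$, and $u_0=0$, $\sum_{j\ge1}u_j=1$ otherwise.

We use the KKT theorem in the following form. If a convex program with finite-valued functions has a feasible point that satisfies all nonaffine inequalities strictly, then every optimal point has KKT multipliers (Rockafellar 1970, Theorems 28.2 and 28.3). It applies to feasible fibers by (A2), and to infeasible fibers because $q$ may be taken large. The KKT conditions of the subproblems are precisely (2). Thus every $z\in\mathcal Z$ has a pair $(x_z,h_z)$ as in Algorithm 1, and every such pair is a KKT pair.

The next inequalities are the familiar generalized Benders cuts (Geoffrion 1972).

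**Lemma 3.1.** *Every KKT pair $(\tilde x,h)$ is valid. More precisely,*

$$h^\top(x-\tilde x)\le\begin{cases}f(x)-f(\tilde x)&\text{if }\tilde x\in\mathcal G\text{ and }x\in\mathcal G,\\ \gamma(x)-\gamma(\tilde x)&\text{if }\tilde x\notin\mathcal G.\end{cases}\tag{3}$$

*Proof.* Adding the subgradient inequalities with weights $u$ and using $g_j\le\gamma$ gives

$$h^\top(x-\tilde x)\le u_0\bigl(f(x)-f(\tilde x)\bigr)+\sum_{j\ge1}u_j\bigl(\gamma(x)-\gamma(\tilde x)\bigr).$$

Both claims follow, since $\gamma$ is zero on $\mathcal G$ and positive elsewhere. ∎

### 3.2. The midpoint argument

In this subsection, $\mathcal Z$ may be the set of integer points of any convex set, provided it is nonempty. Suppose that each $z\in\mathcal Z$ has a vector $h_z\in\mathbb R^n$ and a *rank* $\rho(z)$ in some totally ordered set. Write $a_z(w)=h_z^\top(w-z)$, and say that $z$ cuts off $w$ if $a_z(w)\ge0$. We require the following for all $w,z\in\mathcal Z$.

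- (R1) If $\rho(w)\le\rho(z)$, then $a_z(w)\le0$. If $\rho(w)<\rho(z)$, then $a_z(w)<0$.
- (R2) Only finitely many points have rank at most $\rho(z)$.

Fix a center $o\in\mathbb R^n$. Order $\mathcal Z$ by rank, then by Euclidean distance from $o$, then lexicographically, and denote this order by $\prec$. Each point has finitely many predecessors. A *chain* is a set $C\subseteq\mathcal Z$ in which no point is cut off by an earlier point of $C$.

**Lemma 3.2 (Midpoint).** *Let $w\prec z$ be points of a chain $C$ with $w\equiv z\pmod 2$, and let $m=(w+z)/2\in\mathcal Z$. Then $m\prec z$, and no $c\in C$ with $c\prec z$ cuts off $m$.*

*Proof.* We have $a_m(w)+a_m(z)=0$. If one term is positive, (R1) gives $\rho(m)<\max\{\rho(w),\rho(z)\}=\rho(z)$. Otherwise both vanish, and (R1) gives $\rho(m)\le\rho(w)\le\rho(z)$. If these three ranks are equal, then $\|w-o\|\le\|z-o\|$, and $w\ne z$ implies $\|m-o\|<\|z-o\|$. So $m\prec z$ in every case.

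Let $c\in C$ with $c\prec z$. Then $a_c(z)<0$ because $C$ is a chain. Also $a_c(w)\le0$, for the same reason if $c\prec w$, and by (R1) otherwise. Averaging gives $a_c(m)<0$. ∎

**Corollary 3.3.** *There are at most $2^r$ points of $\mathcal Z$, among them the first one, that together cut off all of $\mathcal Z$.*

*Proof.* Go through $\mathcal Z$ in order, and keep each point that is not cut off by a point kept before. The kept points form a chain. Since a point cuts off itself, every $m\in\mathcal Z$ is cut off by a kept point $c\preceq m$. By Lemma 3.2, no two kept points can therefore be congruent modulo 2.

It remains to see that $\mathcal Z$ meets at most $2^r$ classes modulo 2. Fix $z_0\in\mathcal Z$. Any $r+1$ vectors of $\mathcal Z-z_0$ satisfy a linear relation with coprime integer coefficients, and this relation stays nontrivial modulo 2. So the residues span a subspace of $\mathbb F_2^n$ of dimension at most $r$. ∎

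### 3.3. Correctness and existence

*Proof of Theorem 2.3(a).* Let $x^*=(z^*,y^*)$ be optimal with $z^*\in\mathcal Z$. Some pair $(\tilde x,h)$ of the certificate has $h^\top(x^*-\tilde x)\ge0$. As $x^*\in\mathcal G$, validity forces $\tilde x\in\mathcal G$ and $f(\tilde x)\le f(x^*)$. ∎

*Proof of Theorem 2.3(b).* Choose any KKT pair $(x_z,h_z)$ on the fiber of each $z\in\mathcal Z$. Use the lexicographically ordered ranks

$$\rho(z)=\begin{cases}(0,f(x_z))&\text{if }x_z\in\mathcal G,\\(1,\gamma(x_z))&\text{otherwise.}\end{cases}\tag{4}$$

Inequality (3) with $\tilde x=x_z$ and $x=x_w$ gives (R1). Condition (R2) is clear for finite $\mathcal Z$. For bounded $\mathcal G$, it holds because $\rho(w)\le\rho(z)$ puts $x_w$ in the bounded set $\{x\mid\gamma(x)\le\gamma(x_z)\}$. The pairs of the points given by Corollary 3.3 form the certificate. ∎

## 4. Computing Certificates

### 4.1. Generating a certificate

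Like part (a), termination is proved as in Halbig et al.

*Proof of Theorem 2.3(c).* The pair $(x_z,h_z)$ cuts off $z$, so no point is chosen twice. All added pairs are valid by Lemma 3.1, and the algorithm stops only when they cut off $\mathcal Z$. ∎

### 4.2. Reducing a certificate

Corollary 3.3 with a different rank handles arbitrary families of pairs. This amounts to a proof of the required case of Doignon's theorem.

**Lemma 4.1.** *Let $\mathcal Z$ be as in Section 3.2, and let the pairs $((z_i,y_i),h_i)$, $i=1,\dots,I$, cut off $\mathcal Z$. Put $\ell_i(z)=h_i^\top(z-z_i)$, and suppose that $\rho=\max_i\ell_i$ satisfies (R2). Then at most $2^r$ of the pairs cut off $\mathcal Z$. If $\ell_1(o)=\rho(o)=0$ for some $o\in\mathcal Z$, they can be chosen to include pair 1.*

*Proof.* For $z\in\mathcal Z$, choose $i(z)$ with $\ell_{i(z)}(z)=\rho(z)\ge0$, and set $h_z=h_{i(z)}$. Then

$$a_z(w)=\ell_{i(z)}(w)-\rho(z)\le\rho(w)-\rho(z).$$

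The inequality gives (R1). The equality shows that pair $i(z)$ cuts off every point that $z$ cuts off. Now apply Corollary 3.3. For the last claim, take $i(o)=1$ and use $o$ as the center, so that $o$ comes first. ∎

*Proof of Theorem 2.3(d).* No deletion leaves a point of $\mathcal Z$ uncut, so the output is a certificate. For each of its pairs $i=1,\dots,I$, some $p_i\in\mathcal Z$ is cut off by that pair alone. Apply Lemma 4.1 to the finite set $\mathbb Z^n\cap\operatorname{conv}\{p_1,\dots,p_I\}\subseteq\mathcal Z$, whose dimension is at most $r$. All $I$ pairs are needed to cut off this set, so $I\le2^r$. ∎

This completes the proof of Theorem 2.3.

### 4.3. Avoiding the reduction

Lemma 3.2 also lets us maintain the size bound throughout the computation. We use the ranks (4) and the center $o=0$. The subproblem of a point is solved when that point is first met, so only the two subroutines of Algorithm 1 are needed.

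**Algorithm 3.** Set $C=\emptyset$. While some $z\in\mathcal Z$ is not cut off by $C$:

1. Delete from $C$ all points that come after $z$.
2. If some $w\in C$ has $w\equiv z\pmod2$, replace $z$ by $(w+z)/2$ and return to Step 1.
3. Add $z$ to $C$.

**Proposition 4.2.** *Let Assumption 2.1 hold, and let $\mathcal Z$ be finite or $\mathcal G$ bounded. Then $|C|\le2^r$ throughout Algorithm 3, and the algorithm stops with a certificate $(x_z,h_z)_{z\in C}$.*

*Proof.* Inductively, $C$ is a chain of pairwise incongruent points, none of which cuts off the current $z$. After Step 1, $C\cup\{z\}$ is a chain ending in $z$. By Lemma 3.2, a replacement in Step 2 yields an earlier point that is still not cut off. Hence Step 3 is reached, and it produces a chain of pairwise incongruent points. In particular $|C|\le2^r$.

Write $C$ as an increasing tuple, padded to length $2^r$ by a largest symbol $\infty$. Each round preserves an initial segment and lowers the next entry, so the tuple decreases lexicographically. Tuples of fixed length over a well-ordered set are well ordered, so the algorithm stops. At that time the pairs of $C$ are valid and cut off $\mathcal Z$. ∎

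For unconstrained differentiable problems with $n=2$ and bounded sublevel sets, Paat et al. (2020) maintain four half-spaces using only gradient evaluations. Algorithm 3 allows any $n$, but it solves an integer feasibility problem in each round.

## 5. Comparison to the Original Certificate

### 5.1. The certificate of Baes et al.

The original certificate has $\mathcal Z=\mathbb Z^n$, a prescribed first point, and sparse multipliers. Up to positive scaling of the multipliers, the conditions below are those listed in Theorem 2.9 of Halbig et al.

We use two more classical facts. By Carathéodory's theorem, a conic combination in $\mathbb R^d$ needs at most $d$ terms, and a convex combination at most $d+1$. By Dirichlet's approximation theorem, for every $e\in\mathbb R^n$ there are $t_k\to\infty$ with $\operatorname{dist}(t_ke,\mathbb Z^n)\to0$.

**Theorem 5.1.** *Let Assumption 2.1 hold with $\mathcal Z=\mathbb Z^n$. Suppose that $\mathcal G$ is bounded, or that $g(x^\circ)<0$ for some $x^\circ=(z^\circ,y^\circ)\in\mathbb Z^n\times\mathbb R^d$. A feasible point $\hat x=(\hat z,\hat y)$ of (1) is optimal if and only if there is a certificate of at most $2^n$ KKT pairs $(x_i,h_i)$ such that*

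- *$x_1=\hat x$, and $f(x_i)\ge f(\hat x)$ for all feasible $x_i$;*
- *each $h_i$ has a representation (2) with at most $d+1$ nonzero multipliers.*

*Proof.* Sufficiency follows from Theorem 2.3(a). For necessity, choose a KKT pair on every fiber, with $x_{\hat z}=\hat x$. Consider the last $d$ coordinates of (2). They express $-s_0$ as a conic combination of the $s_j$ in the feasible case, and $0$ as a convex combination in the infeasible case. By Carathéodory's theorem, we may rechoose each $h_z$ so that it uses at most $d+1$ nonzero multipliers.

If $\mathcal G$ is bounded, use the proof of Theorem 2.3(b) with center $o=\hat z$. Then $\hat z$ comes first, and we are done.

Otherwise, fix a unit vector $e\in\mathbb R^n$. There are integer points $z=z^\circ+te+\delta$ with $t\to\infty$ and $\delta\to0$. Eventually $x'=(z^\circ+\delta,y^\circ)$ lies in the bounded set $\{x\in\mathcal G\mid f(x)\le f(x^\circ)+1\}$, while $x_z$ does not. Validity then gives

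$$0>h_z^\top(x'-x_z)=-t\,h_z^\top e.$$

Thus the open sets $\{e\mid h_z^\top e>0\}$ cover the unit sphere, and finitely many of them suffice. The maximum of the corresponding functions $a_z(w)$ tends to infinity with $\|w\|$, so these pairs leave only finitely many integer points uncut. Add the pairs of those points, and add the pair of $\hat z$ as pair 1.

The resulting family cuts off $\mathbb Z^n$, and $\max_i\ell_i$ satisfies (R2). By (3) and the optimality of $\hat x$, we have $\ell_i(\hat z)\le0=\ell_1(\hat z)$ for all $i$. Lemma 4.1 with $o=\hat z$ finishes the proof. ∎

### 5.2. The hypotheses

The first example shows that Theorems 2.3(b), 2.3(c) and 5.1 need some condition beyond Assumption 2.1, even if only one fiber is feasible. The same applies to Theorem 2.9 and Corollaries 3.10 and 4.1 as worded in the preprint of Halbig et al.

**Example 5.2.** Minimize $(z_1-1)^2$ subject to $y=z_2$ and $y=\sqrt2\,z_1$, with $\mathcal Z=\mathbb Z^2$. Assumption 2.1 holds, $\mathcal G$ is the line spanned by $v=(1,\sqrt2,\sqrt2)$, and $0$ is the only feasible mixed-integer point.

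A valid pair suspended at $0$ has $h^\top v<0$, since $f(v)<f(0)$. The open half-space of any other valid pair contains the line $\mathcal G$, and hence all points within some fixed distance of it. So any finitely many valid half-spaces contain $tv+\delta$ for all large $t$ and small $\delta$. By Dirichlet's theorem, some of these points are mixed-integer. No certificate exists.

The second example shows that (A3) cannot be dropped from Theorem 5.1.

**Example 5.3.** Minimize $(z+\frac12)^2+(y+2)^2$ subject to $z+\exp(y)\le0$, with $n=d=1$. Conditions (A1) and (A2) hold, and $(-1,-2)$ is strictly feasible. No KKT pair is suspended at an infeasible point, because $\partial g/\partial y>0$. At a feasible point we have $z\le-1$, and the $y$-coordinate of (2) forces $y\le-2$. The constraint is then inactive, so $h=2z+1<0$. Thus no KKT pair cuts off $0$.

## 6. Outlook and Conclusion

Under the hypotheses of Theorem 2.3(b), a certificate needs at most one suspension point from each parity class. The same midpoint argument bounds the output of the reduction algorithm, and it accounts for equality constraints without a change of lattice basis.

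We have not treated the separate bounds of Halbig et al. for linear and block-structured problems. We also make no claim about the speed of Algorithm 3. Whether its smaller integer problems make up for the half-spaces it discards is a question for computational study.

## References

- Baes, M., T. Oertel, and R. Weismantel (2016). "Duality for mixed-integer convex minimization". *Mathematical Programming* 158, pp. 547–564.
- Basu, A., M. Conforti, G. Cornuéjols, R. Weismantel, and S. Weltge (2017). "Optimality certificates for convex minimization and Helly numbers". *Operations Research Letters* 45.6, pp. 671–674.
- Bell, D. E. (1977). "A theorem concerning the integer lattice". *Studies in Applied Mathematics* 56, pp. 187–188.
- Doignon, J.-P. (1973). "Convexity in cristallographical lattices". *Journal of Geometry* 3, pp. 71–85.
- Geoffrion, A. M. (1972). "Generalized Benders decomposition". *Journal of Optimization Theory and Applications* 10, pp. 237–260.
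- Halbig, K., L. Hümbs, F. Rösel, L. Schewe, and D. Weninger (2024). "Computing optimality certificates for convex mixed-integer nonlinear problems". *INFORMS Journal on Computing* 36.6, pp. 1579–1610. Preprint dated April 7, 2022.
- Paat, J., M. Schlöter, and E. Speakman (2020). "Constructing lattice-free gradient polyhedra in dimension two". arXiv:2002.11076.
- Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.
- Scarf, H. E. (1977). "An observation on the structure of production sets with indivisibilities". *Proceedings of the National Academy of Sciences USA* 74, pp. 3637–3641.
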